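# A Short Proof of the Convergence Guarantee for Exposure-Aware ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure-aware ADMM (exADMM), due to Togashi, Abe, and Saito, trains a matrix factorization model under a regularizer that spreads exposure across items. Its convergence guarantee assumes bounded primal iterates, a large enough penalty, and a small enough step size. It concludes that the augmented Lagrangian converges and that the residuals and gradients vanish. The existing proof takes five lemmas and a separate gradient estimate for each of the four variables. This work gives a one-page proof with no auxiliary lemma. The augmented Lagrangian has degree at most two in each variable, so a single exact identity describes all four updates, and the same calculation yields both descent and stationarity. The proof covers the whole parameter range of the original theorem. As a supplement, we remove the boundedness assumption when the penalty and step size meet explicit thresholds that depend only on the data and the regularization weights.

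## 1 Introduction

Recommender systems decide how much exposure each item receives, and controlling that exposure couples the optimization problems of all users. Togashi, Abe, and Saito [10] handle this coupling at scale by combining implicit alternating least squares (iALS) [5] with the alternating direction method of multipliers (ADMM). Their algorithm, exADMM, has three primal blocks and a non-convex objective. Three-block ADMM can diverge even on convex problems [2], so exADMM needs its own guarantee, which is the main theorem of [10]. This work aims to prove that theorem with as little calculation as possible.

**Related Work.** The closest work is the proof in [10, Appendix A], which first appeared in Togashi and Abe [9]. We know of no other proof of the theorem. It follows the scheme that Hong, Luo, and Razaviyayn [4] used for non-convex ADMM: bound the dual step by the primal steps, show that the augmented Lagrangian decreases, bound it from below, and deduce stationarity. Liu, Shen, and Gu [7] and Jiang et al. [6] treat general coupled objectives. Their theorems concern other update rules and assume a globally Lipschitz gradient, which the iALS loss does not have.

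We keep from [4, 10] the augmented Lagrangian as a potential and the formula for the dual variable in terms of the primal ones. Our other tools are also familiar. Exact Taylor expansion of a block update is classical for Gauss–Seidel iterations, and Hastie et al. [3, Lemma 5] use it for the ridge steps of alternating least squares. A lower bound obtained by compactness appears, for example, in [8, Lemma 3.4]. Bolte, Sabach, and Teboulle [1] compare gradients within one sweep through a Lipschitz constant on a bounded set. Our proofs do not invoke any result from these papers.

**Our Contributions.** The simplification comes from treating the two exact updates, the linearized update, and the dual update alike. For each one we record the partial gradient that it leaves behind. Together with the block Hessian, this gradient determines the change in the augmented Lagrangian. It also measures the failure of stationarity, so the gradient claims need no calculation of their own. We obtain two results.

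- We give a short, self-contained proof of [10, Theorem 3.1]. It uses the same boundedness assumption and weaker conditions on the penalty and step size (Theorem 3.1).
- Under explicit data-dependent conditions on these two parameters, we prove the same conclusions from every initial point, without assuming boundedness (Proposition 3.2). The proof of Theorem 3.1 does not use this supplement.

## 2 Problem Formulation and exADMM

This section recalls the setting of [10]. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, which satisfies $\|XY\|\le\|X\|\|Y\|$.

Let $\mathcal U$ and $\mathcal V$ be the sets of users and items. Let $R\in\{0,1\}^{|\mathcal U|\times|\mathcal V|}$ be the feedback matrix, with $\mathrm{nz}(R)$ non-zero entries. For embeddings $U\in\mathbb R^{|\mathcal U|\times d}$ and $V\in\mathbb R^{|\mathcal V|\times d}$, the iALS loss is

$$
L(V,U)=\tfrac12\|R\odot(R-UV^\top)\|^2+\tfrac{\alpha_0}{2}\|UV^\top\|^2+\tfrac12\|\Lambda_U^{1/2}U\|^2+\tfrac12\|\Lambda_V^{1/2}V\|^2. \tag{1}
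$$

Here $\odot$ is the entrywise product, $\alpha_0>0$, and $\Lambda_U,\Lambda_V$ are diagonal with positive diagonal entries. Let $\bar\lambda_U$ be the largest diagonal entry of $\Lambda_U$, and let $\mu$ be the smallest diagonal entry of $\Lambda_V$. Let $\lambda\ge0$ be the weight of the exposure regularizer. In [10], $\mu$ and $\lambda$ are written $\underline\lambda_V$ and $\lambda_{ex}$.

With $m(U)=U^\top\mathbf 1/|\mathcal U|$ denoting the mean user embedding, the problem is

$$
\min_{V,U,s}\ L(V,U)+\tfrac\lambda2\|Vs\|^2\quad\text{subject to}\quad s=m(U). \tag{2}
$$

For $z=(V,U,s,w)$ and a penalty $\rho>0$, its augmented Lagrangian is

$$
L_\rho(z)=L(V,U)+\tfrac\lambda2\|Vs\|^2+\tfrac\rho2\|m(U)-s+w\|^2-\tfrac\rho2\|w\|^2. \tag{3}
$$

We call the third summand the *penalty term*. Given a step size $\gamma>0$ and an initial point $z^0$, exADMM repeats the updates

$$
\begin{aligned}
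V^{k+1}&=\arg\min_V\ L_\rho(V,U^k,s^k,w^k),\\
U^{k+1}&=\arg\min_U\ \Big\{\langle\nabla_UL(V^{k+1},U^k),U-U^k\rangle+\tfrac1{2\gamma}\|U-U^k\|^2+\tfrac\rho2\|m(U)-s^k+w^k\|^2\Big\},\\
s^{k+1}&=\arg\min_s\ L_\rho(V^{k+1},U^{k+1},s,w^k),\\
w^{k+1}&=w^k+m(U^{k+1})-s^{k+1}.
\end{aligned} \tag{4}
$$

These are the updates derived in Section 3.2 of [10] and analyzed in its appendix. The pseudocode there prints the opposite sign on $w^k$ in the $s$ update; we follow the derivation and the proof.

## 3 Convergence Analysis

This section states the results and compares the two proofs. Our proofs are given in full in Appendix A.

### 3.1 Guarantee for Bounded Iterates

**Theorem 3.1.** *Suppose that the iterates of (4) satisfy $\|V^k\|^2\le C_V$, $\|U^k\|^2\le C_U$, and $\|s^k\|^2\le C_s$ for all $k\ge0$. Put $\beta=(1+\alpha_0)C_V+\bar\lambda_U$, and suppose that*

$$
\theta:=\frac{4\lambda^2C_VC_s}{\rho\mu}+\frac{\lambda^2C_V^2}{\rho^2}<\frac12,\qquad \gamma\beta<2. \tag{5}
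$$

*Then $L_\rho(z^k)$ converges, and*

$$
\sum_k\|z^{k+1}-z^k\|^2<\infty,\qquad \sum_k\|\nabla L_\rho(z^k)\|^2<\infty .
$$

*In particular, the successive differences of $V^k,U^k,s^k,w^k$ and all four partial gradients of $L_\rho$ at $z^k$ tend to zero.*

The theorem of [10] makes the same boundedness assumption and requires

$$
\rho\ge\max\left(\frac{24\lambda^2C_VC_s}{\mu},\ \frac12+\sqrt{\frac14+6\lambda^2C_V^2}\right),\qquad \gamma\le\frac1{\sqrt{|\mathcal U|}\,\beta+1}. \tag{6}
$$

Under (6), each summand of $\theta$ is at most $1/6$, and $\gamma\beta<1$. Hence (5) holds, and Theorem 3.1 contains the original theorem at full strength. As in [10], it follows by continuity that every limit point is a KKT point of (2), with multiplier $\rho w$.

### 3.2 Comparison of the Proofs

Table 1 shows what replaces each part of the original argument. In particular, a lower-bound lemma is unnecessary. The dual variable is a polynomial in the primal ones, so the boundedness assumption already confines the whole sequence to a compact set.

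**Table 1: The work done by the two proofs.**

| Task | Proof in [10] | Proof in Appendix A.1 |
|---|---|---|
| Smoothness | Four explicit Lipschitz bounds (Lemma A.1) | One line bounding a Hessian |
| Change of $L_\rho$ in each update | A separate argument per block (Lemmas A.2–A.4) | One identity, (7) |
| Size of the dual step | Lemma A.4, through Lemma A.1 | One product expansion, (9) |
| Lower bound on $L_\rho$ | Lemma A.5, through Lemma A.1 | Compactness |
| Vanishing gradients | Four further estimates | One inequality, reusing the gradients in (7) |

### 3.3 Guarantee without a Boundedness Assumption

The constants $C_V$ and $C_s$ refer to a trajectory that itself depends on $\rho$ and $\gamma$. The following conditions can instead be checked before training.

**Proposition 3.2.** *Let $N=\mathrm{nz}(R)$, and suppose that*

$$
\rho>\frac{\lambda N}{\mu},\qquad \gamma\left(\frac{(1+\alpha_0)N}{4\mu}+\bar\lambda_U\right)<2 .
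$$

*Then, for every initial point, the iterates of (4) are bounded and all conclusions of Theorem 3.1 hold.*

These are worst-case thresholds. They can be more restrictive than (5) when the iterates are small, so the proposition does not replace the theorem.

## 4 Conclusion

For bounded primal iterates and parameters satisfying (5), the convergence guarantee of exADMM follows from one Taylor identity, one product expansion, and compactness. Under the thresholds of Proposition 3.2, boundedness is automatic. We have not determined whether either set of thresholds is sharp, or how the algorithm behaves for smaller penalties.

## A Proofs of the Convergence Guarantees

Throughout, $\Delta x$ stands for $x^{k+1}-x^k$.

### A.1 Proof of Theorem 3.1

**Step 1: One identity for all four updates.** Each update in (4) moves one block $x\in\{V,U,s,w\}$ while the others stay at their latest values. As a function of that block, $L_\rho$ has degree at most two. Let $H_x$ be its Hessian and $G_x$ its gradient at the new value $x^{k+1}$. Taylor's formula at $x^{k+1}$ is exact, so the update lowers $L_\rho$ by

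$$
\tfrac12\langle\Delta x,H_x\Delta x\rangle-\langle G_x,\Delta x\rangle. \tag{7}
$$

Let $B$ be the Hessian of $L(V^{k+1},\cdot)$. Then $0\preceq B\preceq\beta I$, because (1) gives

$$
\langle X,BX\rangle=\|R\odot(X(V^{k+1})^\top)\|^2+\alpha_0\|X(V^{k+1})^\top\|^2+\|\Lambda_U^{1/2}X\|^2\le\beta\|X\|^2 .
$$

**Table 2: The four updates.**

| $x$ | $G_x$ | $H_x$ | Decrease (7) |
|---|---|---|---|
| $V$ | $0$ | $\succeq\mu I$ | $\ge\frac\mu2\lVert\Delta V\rVert^2$ |
| $U$ | $B\Delta U-\Delta U/\gamma$ | $\succeq B$ | $\ge\big(\frac1\gamma-\frac\beta2\big)\lVert\Delta U\rVert^2$ |
| $s$ | $0$ | $\succeq\rho I$ | $\ge\frac\rho2\lVert\Delta s\rVert^2$ |
| $w$ | $\rho\Delta w$ | $0$ | $=-\rho\lVert\Delta w\rVert^2$ |

The last column of Table 2 follows from the middle two, which we now verify.

- The $V$ and $s$ updates are exact minimizations, so $G_V=0$ and $G_s=0$.
- By optimality of $U^{k+1}$, the penalty term has gradient $-\nabla_UL(V^{k+1},U^k)-\Delta U/\gamma$ there. Adding $\nabla_UL(V^{k+1},U^{k+1})$ gives $G_U$.
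- Every term of $L_\rho$ is convex in each of $V$, $U$, and $s$. Keeping only $\frac12\|\Lambda_V^{1/2}V\|^2$, $L$, and the penalty term, respectively, gives the three Hessian bounds.
- $L_\rho$ is affine in $w$, with gradient $\rho(m(U^{k+1})-s^{k+1})=\rho\Delta w$.

**Step 2: The dual step is small.** The equation $G_s=0$ reads $\lambda(V^{k+1})^\top V^{k+1}s^{k+1}=\rho(m(U^{k+1})-s^{k+1}+w^k)=\rho w^{k+1}$. Thus

$$
\rho w^k=\lambda(V^k)^\top V^ks^k\qquad(k\ge1). \tag{8}
$$

From now on let $k\ge1$. Changing one factor of this product at a time gives

$$
\rho\Delta w=\lambda\Big[(\Delta V)^\top V^{k+1}s^k+(V^k)^\top(\Delta V)s^k+(V^{k+1})^\top V^{k+1}\Delta s\Big]. \tag{9}
$$

Hence $\rho\|\Delta w\|\le2\lambda\sqrt{C_VC_s}\,\|\Delta V\|+\lambda C_V\|\Delta s\|$. By the Cauchy–Schwarz inequality,

$$
\rho\|\Delta w\|^2\le\theta D_k,\qquad\text{where } D_k:=\mu\|\Delta V\|^2+\rho\|\Delta s\|^2. \tag{10}
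$$

Summing the last column of Table 2 now yields

$$
L_\rho(z^k)-L_\rho(z^{k+1})\ge\big(\tfrac12-\theta\big)D_k+\big(\tfrac1\gamma-\tfrac\beta2\big)\|\Delta U\|^2, \tag{11}
$$

and both coefficients are positive by (5).

**Step 3: Compactness.** The primal iterates are bounded, and by (8) so is $w^k$. All iterates therefore lie in a product $K$ of four closed balls, one for each block. On this compact convex set, the polynomial $L_\rho$ is bounded and its gradient is $\ell$-Lipschitz for some $\ell$.

By (11), the bounded sequence $(L_\rho(z^k))_{k\ge1}$ is non-increasing, so it converges. Summing (11) over $k$ and using (10) gives $\sum_k\|\Delta z\|^2<\infty$.

Finally, $G_x$ is the value of $\nabla_xL_\rho$ at a point each of whose blocks comes from $z^k$ or $z^{k+1}$. That point lies in $K$, within distance $\|\Delta z\|$ of $z^k$. The $G_x$ column of Table 2 thus gives, for every block $x$,

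$$
\|\nabla_xL_\rho(z^k)\|\le\|G_x\|+\ell\|\Delta z\|\le\big(\beta+\tfrac1\gamma+\rho+\ell\big)\|\Delta z\| .
$$

Hence $\sum_k\|\nabla L_\rho(z^k)\|^2<\infty$. ∎

### A.2 Proof of Proposition 3.2

**The $V$ update is always bounded.** Let $p_{ij}$ be the entries of $U^k(V^{k+1})^\top$. The function $t\mapsto L_\rho(tV^{k+1},U^k,s^k,w^k)$ has zero derivative at $t=1$. Dropping the non-negative $\alpha_0$ term from this equation gives, for all $k\ge0$,

$$
\mu\|V^{k+1}\|^2+\lambda\|V^{k+1}s^k\|^2\le\sum_{i,j}R_{ij}\,p_{ij}(1-p_{ij})\le\frac N4. \tag{12}
$$

Step 1 used the boundedness assumption only for $V^{k+1}$. Table 2 therefore holds with $\beta=(1+\alpha_0)N/(4\mu)+\bar\lambda_U$, and $\gamma\beta<2$ by hypothesis.

**Descent.** Keep the term $\frac\lambda2\|Vs\|^2$ as well when bounding $H_V$ and $H_s$. By (7), the $V$ and $s$ updates together lower $L_\rho$ by at least $E_k/2$, where

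$$
E_k:=D_k+\lambda\|(\Delta V)s^k\|^2+\lambda\|V^{k+1}\Delta s\|^2 .
$$

The identities (8) and (9) need no boundedness. For $k\ge1$, (9) gives

$$
\rho\|\Delta w\|\le\lambda\|V^{k+1}s^k\|\,\|\Delta V\|+\lambda\|V^k\|\,\|(\Delta V)s^k\|+\lambda\|V^{k+1}\|\,\|V^{k+1}\Delta s\| .
$$

Applying the Cauchy–Schwarz inequality, and then (12) at $k$ and $k-1$, we obtain

$$
\rho^2\|\Delta w\|^2\le\frac\lambda\mu\Big(\lambda\|V^{k+1}s^k\|^2+\mu\|V^k\|^2+\mu\|V^{k+1}\|^2\Big)E_k\le\frac{\lambda N}{2\mu}E_k .
$$

Thus (10) and (11) hold with $E_k\ge D_k$ in place of $D_k$, and with $\lambda N/(2\mu\rho)<1/2$ in place of $\theta$.

**Boundedness of $U^k$ and $s^k$.** Here we use the lower-bound idea of [4, Lemma 2.3] and [10, Lemma A.5]. Let $k\ge1$ and $e^k=m(U^k)-s^k$. Substituting (8) into (3) and completing the square gives

$$
L_\rho(z^k)=L(V^k,U^k)+\tfrac\lambda2\|V^km(U^k)\|^2-\tfrac\lambda2\|V^ke^k\|^2+\tfrac\rho2\|e^k\|^2 .
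$$

By (12) and the condition on $\rho$, we have $\lambda\|V^k\|^2\le\rho/4$. Together with descent, this yields

$$
L_\rho(z^1)\ge L_\rho(z^k)\ge\tfrac12\|\Lambda_U^{1/2}U^k\|^2+\tfrac{3\rho}8\|e^k\|^2 .
$$

Hence $U^k$ and $e^k$ are bounded, and so is $s^k=m(U^k)-e^k$. Step 3 now applies unchanged. ∎
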